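# A Vanishing Error Floor for Surrogate Gradients in Quantization: Sharp Rates in a Generic Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization scales are commonly learned by passing a surrogate gradient through the rounding operator. Wang et al. derived such surrogates from zeroth-order perturbations of width $\delta$ and proved linear convergence for the quantized objective up to an error floor. That floor does not shrink as the model grows. We show that in almost every basis the true floor is much smaller. Take arbitrary weights in $d$ groups of size $n$ and a smooth loss, and quantize each group in a uniformly random basis. Under a Polyak–Łojasiewicz (PL) condition with a unique minimizer, the floor is $O(\delta^2+\log(nd)/(n\delta))$ at every fixed bit-width, with either a hard or a soft forward pass. A suitable width makes it $O((\log(nd)/n)^{2/3})$. For strongly convex losses we prove the PL condition on an interval of scales. For general smooth losses we prove a local guarantee with the same floor and no PL condition. A lower bound of $\Omega(\delta^2+1/(n\delta))$ shows that the floor is sharp up to the logarithm, and that the straight-through estimator retains a constant floor.

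## 1 Introduction

Low-bit quantization is a standard way to fit large language models (LLMs) into limited memory. Each group of weights is rounded to a grid whose spacing, the scale, strongly affects accuracy. Methods such as LSQ [9] and OmniQuant [19] learn the scales by gradient descent. Since rounding has no useful derivative, they use a surrogate, most often the straight-through estimator (STE) [3].

Wang et al. [1] identified a family of surrogates with expectations of zeroth-order estimators, indexed by a perturbation law $\lambda$ and a width $\delta$. Their convergence theorem [1, Theorem 5.3] assumes that a smoothed objective $\mathcal L'$ satisfies the PL condition. It bounds the suboptimality of the quantized objective $\mathcal L$ by the usual terms of biased stochastic gradient descent, plus a floor $\mathbb E\Delta_\lambda(\mathbf s_K)+\Delta_\lambda(\mathbf s^\star)$.

Three issues remain. The floor is governed by the single weight nearest to a rounding boundary, so it stays of constant order in large models. The bias caused by a hard forward pass is assumed rather than bounded. Finally, a theoretical criterion for choosing the perturbation is left open [1, Appendix E]. Can surrogate gradients approach the optimum of the quantized objective at a fixed bit-width, and which perturbations allow this?

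We answer this question for all but a vanishing fraction of orientations of the weights. Our contributions are the following.

- **A loss-level interpretation of surrogates.** Uniformly over the scales, the surrogate gradient approximates the gradient of one smooth function, which also tracks the increments of the discontinuous objective (Theorem 4.1).
- **A vanishing floor.** We replace the constant floor by $O(\delta^2+\log(nd)/(n\delta))$ when the PL minimizer is unique, and by the square root of this quantity in general (Theorem 5.3). We verify the PL condition for strongly convex losses (Proposition 5.4) and give a guarantee that does not use it (Theorem 5.5).
- **A matching lower bound.** The dependence on $\delta$ and $n$ is sharp up to a logarithm (Theorem 6.1). For each fixed perturbation law, the best width is $n^{-1/3}$ up to logarithmic factors.

Relative to [1], we add a random basis and smoothness of the loss in the weights, and we restrict the scales to a compact box. Remarks 4.2 and 5.2 explain the basis and the box.

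## 2 Related Work

### 2.1 Quantization Scales and Rotations

Random rotations are widely used before rounding, for example in QuIP [5]. The analyses of DRIVE [20] and RaBitQ [11] use the fact that, after a Haar rotation, the error orthogonal to the input is isotropic. We use the same fact.

Amboage et al. [2] compute optimal scales by an exact sweep when the loss is quadratic and separates over channels. The closest landscape result is due to von Berg et al. [4]. For one channel with Gaussian weights and a quadratic loss of large effective rank, they prove uniform convergence to the Gaussian distortion with error $O(1/\log n)$. They also show that this distortion has a unique nondegenerate minimizer for a symmetric grid. They do not study surrogate gradients. Our losses may be nonconvex and may couple all groups.

### 2.2 Surrogate Gradients

Links between perturbations and surrogates appear in [17, 22, 1]. Convergence bounds for training the weights contain a residual set by the grid [15, 8, 21], by a reconstruction error [6], or by a Jacobian mismatch [23]. Those results concern a different optimization variable and different benchmarks. For scale learning, [1] is the closest guarantee we know. Schoenbauer et al. [18] show that many surrogates behave like STE in weight updates. Our results separate them from STE in scale updates.

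The exponent $2/3$ is familiar from cube-root asymptotics [14], and kernel smoothing of discontinuous criteria goes back at least to Horowitz [12]. Our optimization argument uses Moreau envelopes [7], combined with function values as in [10].

## 3 Preliminary

### 3.1 Problem Formulation

The weights are $W=(W_1,\dots,W_d)$ with $W_i\in\mathbb R^n$. We use averaged inner products:
$$\langle x_i,x_i'\rangle=\frac1n\sum_jx_{ij}x'_{ij},\qquad |x_i|^2=\langle x_i,x_i\rangle,\qquad \|x\|^2=\frac1d\sum_i|x_i|^2,\qquad\|\mathbf s\|^2=\frac1d\sum_is_i^2 .$$
Gradients refer to these inner products, which only rescales the constants of [1]. After rescaling each nonzero group, we have $|W_i|=1$.

Fix a bit-width $N\ge2$ and let $Q=2^{N-1}$. The active boundaries and the quantizer are
$$\mathcal B_N=\{k+\tfrac12:k\in\mathbb Z,\ -Q\le k\le Q-2\},\qquad q(u)=-Q+\sum_{b\in\mathcal B_N}\mathbf 1\{u>b\}.$$
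Sums over $b$ run over $\mathcal B_N$ unless stated otherwise. Scalar functions act on vectors entrywise.

Let $R_1,\dots,R_d$ be independent Haar elements of $SO(n)$, drawn once, and put $V_i=R_iW_i$. The scales range over $\mathcal S=I^d$, where $I=[s_-,s_+]\subset(0,\infty)$. With $y_s(v)=s\,q(v/s)$, the quantized objective is
$$\mathcal L(\mathbf s)=L\big((R_i^\top y_{s_i}(V_i))_{i\le d}\big),\qquad \mathcal L^\star=\inf_{\mathcal S}\mathcal L .$$
For each realization of the rotations, this is the objective of [1] for the same network written in another basis.

### 3.2 Zeroth-Order Surrogates

Let $\lambda$ be a bounded even density supported in $[-C_\lambda,C_\lambda]$, and suppose $2\delta C_\lambda\le1$. Define
$$\psi(x)=\frac{1}{\mathbb E_\lambda z^2}\int_{|x|}^{\infty}z\lambda(z)\,dz,\qquad\psi_\delta(x)=\delta^{-1}\psi(x/\delta).$$
The kernel $\psi$ is an even Lipschitz probability density, non-increasing in $|x|$. The normalized surrogate and the smoothed quantizer of [1], with clamping included, are
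$$g_\delta(u)=\sum_b\psi_\delta(u-b),\qquad q_\delta(u)=-Q+\int_{-\infty}^ug_\delta .$$
Replacing $q$ by $q_\delta$ in $\mathcal L$ gives the smoothed objective $\mathcal L'$.

The forward pass uses either $q_*=q$ (hard) or $q_*=q_\delta$ (soft). Put
$$y^*_s(v)=s\,q_*(v/s),\qquad J_s(v)=q_*(v/s)-(v/s)\,g_\delta(v/s).$$
Backpropagation returns the vector $\Gamma(\mathbf s)$ with entries
$$\Gamma_i(\mathbf s)=\big\langle\nabla_iL\big((R_l^\top y^*_{s_l}(V_l))_l\big),\,R_i^\top J_{s_i}(V_i)\big\rangle .$$
For the soft pass, $\Gamma=\nabla\mathcal L'$. The update is $\mathbf s_{k+1}=\Pi_{\mathcal S}(\mathbf s_k-\eta\hat{\mathbf g}_k)$, where $\Pi_{\mathcal S}$ is the projection and $\mathbf s_0\in\mathcal S$.

### 3.3 Assumptions

**Assumption 3.1.** On $\mathcal X=\{x:\max_i|x_i|\le Qs_+\}$, the gradient $\nabla L$ is $\beta$-Lipschitz and $\max_i|\nabla_iL|\le G$.

**Assumption 3.2.** Given the rotations and the past, the mean of $\hat{\mathbf g}_k$ is within $B$ of $\Gamma(\mathbf s_k)$, and its variance is at most $\sigma$.

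Both assumptions are in force throughout. We write
$$\varepsilon=\frac{\log(nd)}n,\qquad \mathcal E=\delta^2+\frac\varepsilon\delta ,$$
and note that $\mathcal E\ge\varepsilon^{2/3}$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $N,I,\lambda,\beta,G$.

## 4 The Proposed Framework

### 4.1 A Smooth Limit Objective

Let $P$ be the standard Gaussian law, with density $\phi$ and upper tail $\bar\Phi$. Define
$$\alpha(s)=P[v\,y_s]=s\sum_b\phi(bs),\qquad m(s)=P[y_s^2]=2s^2\sum_b|b|\,\bar\Phi(|b|s),\qquad\rho=\sqrt{m-\alpha^2}.$$
Since $y_s$ is not linear, $\rho>0$, and the curve $\zeta=(\alpha,\rho)$ is smooth. Differentiation gives
$$\alpha'-\frac\alpha s=\frac{m'}2-\frac ms=-s^2\sum_bb^2\phi(bs).\tag{1}$$

Let $\theta_i$ be independent uniform unit vectors in $W_i^\perp$, and set
$$H(\mathbf a,\mathbf r)=\mathbb E\,L\big((a_iW_i+r_i\theta_i)_i\big),\qquad F(\mathbf s)=H\big((\zeta(s_i))_i\big).$$
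The map inside $L$ is a linear isometry. Hence, on the convex set $\max_i(a_i^2+r_i^2)\le Q^2s_+^2$, the function $H$ is $\beta$-smooth and each block $\nabla_iH\in\mathbb R^2$ has length at most $G$. It follows that $F$ is $C$-smooth on $\mathcal S$. The function $F$ depends on neither the rotations nor the surrogate.

### 4.2 Connection to Surrogate Gradients

**Theorem 4.1.** *Suppose $\varepsilon\le c$ and $\varepsilon\le\delta\le1/(2C_\lambda)$. With probability at least $1-1/(nd)$, for both forward passes and all $\mathbf s,\mathbf t\in\mathcal S$,*
$$\|\Gamma(\mathbf s)-\nabla F(\mathbf s)\|\le C\sqrt{\mathcal E},\tag{2}$$
$$|(\mathcal L-F)(\mathbf s)-(\mathcal L-F)(\mathbf t)|\le C\Big(\sqrt{\varepsilon\|\mathbf s-\mathbf t\|}+\varepsilon\Big).\tag{3}$$

The correspondence in [1] concerns one rounding operator, whereas this theorem concerns the whole loss. It also bounds the bias of the hard pass relative to $\nabla\mathcal L'$ by $C\sqrt{\mathcal E}$. The proof is in Appendix A.

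*Remark 4.2.* The statement fails in a worst-case basis. Let $d=1$, and let $1/b$ be interior to $I$ for some $b\in\mathcal B_N$. Give half of the weights the value $w>0$ and the other half the value $w'>w$. Let $L$ be the mean of the first half minus the mean of the second. As $w'-w\to0$, $\nabla\mathcal L'$ tends to zero uniformly. Yet $\mathcal L$ takes the value $0$, and it equals $-s$ when $w/s<b<w'/s$. For small $\mathcal E$, no function $F$ satisfies both (2) and (3).

## 5 Convergence Analysis

Throughout this section we fix rotations for which (2) and (3) hold. Expectations refer to the gradient noise. The proofs are in Appendices B and C.

Let $\mathcal N(\mathbf s)$ be the normal cone of $\mathcal S$. A $C^1$ function $f$ with minimum $f^\star$ on $\mathcal S$ is *$\mu$-PL on $\mathcal S$* if
$$\operatorname{dist}\big(0,\nabla f(\mathbf s)+\mathcal N(\mathbf s)\big)^2\ge2\mu\,(f(\mathbf s)-f^\star)\qquad(\mathbf s\in\mathcal S).$$
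At interior points this is the usual inequality. We allow it to hold either for $\mathcal L'$, as in [1], or for $F$.

**Theorem 5.1.** *Let $f\in\{\mathcal L',F\}$ be $\mu$-PL on $\mathcal S$, and let $D$ be the diameter of its set of minimizers. For every $\mathbf s\in\mathcal S$,*
$$\mathcal L(\mathbf s)-\mathcal L^\star\le2(f(\mathbf s)-f^\star)+C(1+\mu^{-1})\,\mathcal E+CD\sqrt{\mathcal E}.$$

*Remark 5.2.* The corresponding error term in [1] is
$$\Delta_\lambda(\mathbf s)=G_L\|\mathbf s\|_\infty\Big(\frac12-\int_0^{\gamma(\mathbf s)}\psi_\delta\Big).$$
Here $G_L$ is the $\ell_\infty$-Lipschitz constant in the quantization basis, and $\gamma(\mathbf s)$ is the least distance from a normalized weight to a boundary. With high probability $\gamma\le C\varepsilon$ throughout $\mathcal S$, by (4) below. Also $G_LQ\|\mathbf s\|_\infty\ge|\mathcal L(\mathbf s)-L(0)|$. On our instances, therefore,
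$$\Delta_\lambda(\mathbf s)\ge(1-C\varepsilon/\delta)\,2^{-N}\,|\mathcal L(\mathbf s)-L(0)|.$$
For $\delta\gg\varepsilon$, this is a fixed fraction of the loss gap to the all-zero network.

Some restriction on the scales is also needed for the PL hypothesis to be informative. If $2\delta C_\lambda<1$, then $\mathcal L'$ equals $L(0)$ whenever all scales are large enough. A global PL condition would thus make the all-zero network optimal for $\mathcal L'$.

**Theorem 5.3 (Linear convergence to a vanishing floor).** *Let $f\in\{\mathcal L',F\}$ be $M$-smooth and $\mu$-PL on $\mathcal S$, with $\mu\le M$, and let $D$ be as above. For either forward pass and $0<\eta\le1/(4M)$,*
$$\begin{aligned}\mathbb E[\mathcal L(\mathbf s_K)-\mathcal L^\star]\le{}&3\Big(1-\frac{\eta\mu}{12}\Big)^K(f(\mathbf s_0)-f^\star)+C_0\Big[\frac{B^2}\mu+\Big(\frac M\mu+\log\frac1{M\eta}\Big)\eta\sigma\Big]\\&+C(1+\mu^{-1})\,\mathcal E+CD\sqrt{\mathcal E},\end{aligned}$$
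*where $C_0$ is an absolute constant. If the minimizer is unique and $\delta=\varepsilon^{1/3}$, the second line is at most*
$$C(1+\mu^{-1})\Big(\frac{\log(nd)}n\Big)^{2/3}.$$

The first line agrees with [1] up to numerical constants and the logarithm, which arises in our treatment of the projection. The second line replaces the floor of [1]. Since $D\le s_+-s_-$, it tends to zero with $\mathcal E$ at fixed $\mu$ even without uniqueness.

Next we verify the hypothesis for a large class of losses. Write $\operatorname{mse}(s)=P[(y_s-v)^2]$.

**Proposition 5.4.** *Let $N\ge3$. The function $\operatorname{mse}$ has a unique minimizer $\bar s$ on $[\sqrt3/(Q-\frac12),1]$, and $s^\sharp:=\sup\{s\le1:\alpha'(s)>0\}$ exceeds $\bar s$. There is $s^\flat<\bar s$, depending only on $N$, with the following property. If $I\subset(s^\flat,s^\sharp)$ and $L$ is $\nu$-strongly convex on $\mathcal X$, then $F$ has a unique minimizer on $\mathcal S$ and is $\mu$-PL there with $\mu=\nu\min_I(\alpha')^2>0$.*

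For such losses, with $\nu$ fixed, $O(\log n)$ exact surrogate steps reach suboptimality $O(\varepsilon^{2/3})$. For general smooth losses we measure local suboptimality by
$$\operatorname{Gap}(\mathbf s)=\mathcal L(\mathbf s)-\inf_{\mathbf t\in\mathcal S}\big[\mathcal L(\mathbf t)+5M\|\mathbf t-\mathbf s\|^2\big].$$

**Theorem 5.5 (No PL condition).** *Let $M\ge1$ be a smoothness constant of $F$, and let $0<\eta\le1/(4M)$. For either forward pass,*
$$\frac1K\sum_{k<K}\mathbb E\operatorname{Gap}(\mathbf s_k)\le\frac{F(\mathbf s_0)-F^\star}{M\eta K}+\frac{2B^2}M+\eta\sigma+C\mathcal E .$$

## 6 Sharpness of the Floor

The plain reconstruction loss already exhibits both terms of $\mathcal E$. In this section we also allow $\psi=\frac12\mathbf 1_{(-1,1)}$ with $C_\lambda=1$. This is the kernel of the Rademacher perturbation, and $\delta=\frac12$ gives STE.

**Theorem 6.1.** *Let $N\ge3$, $d=1$ and $L(x)=\frac12|x-W|^2$. Let $I\subset(s^\flat,s^\sharp)$ contain $\bar s$ in its interior. Fix a kernel and a forward pass. There are $c>0$ and $n_0$ such that, for each $n\ge n_0$ and each $\delta\in[\varepsilon,1/(2C_\lambda)]$, the following holds with probability at least $1/4$. For every sufficiently small $\eta$, the iterates with $B=\sigma=0$ started at $s_+$ satisfy*
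$$\mathcal L(s_k)-\mathcal L^\star\ge c\Big(\delta^2+\frac1{n\delta}\Big)\qquad\text{for all }k.$$

By Proposition 5.4, Theorem 5.3 applies to this instance with $D=0$. Its floor is therefore sharp up to a factor $\log n$ across the whole range of widths. A fixed law $\lambda$ affects only the constants in these bounds. Any width independent of $n$, including that of STE, leaves a constant floor. The proof is in Appendix D.

## 7 Conclusion

In a generic basis, surrogate gradients can optimize the quantized objective to vanishing error at a fixed bit-width. The floor consists of a squared bias $\delta^2$ and a fluctuation of order $1/(n\delta)$, which comes from the weights near the boundaries. Balancing them gives a width of order $n^{-1/3}$ and a floor of order $n^{-2/3}$, up to logarithms.

## A From Surrogate Gradients to the Limit Objective

### A.1 Estimates for One Group

Call a function $e$ of the scale *small* if $|e(s)|\le C\sqrt\varepsilon$ and $|e(s)-e(t)|\le C(\sqrt{\varepsilon|s-t|}+\varepsilon)$ for all $s,t$.

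If $Y$ has a bounded Lipschitz gradient on a convex set, integration along the two segments gives
$$|Y(p+e)-Y(p'+e')-Y(p)+Y(p')|\le C\big(\|e-e'\|+(\|e\|+\|e'\|)\|p-p'\|\big).\tag{$*$}$$

For a uniform unit vector $V\in\mathbb R^n$, put
$$\hat\alpha(s)=\langle V,y_s(V)\rangle,\qquad\hat m(s)=|y_s(V)|^2,\qquad\hat\rho=\sqrt{\hat m-\hat\alpha^2},\qquad\hat\zeta=(\hat\alpha,\hat\rho).$$
A superscript $*$ indicates that $y_s^*$ replaces $y_s$.

**Lemma A.1.** *Under the hypotheses of Theorem 4.1, with probability at least $1-(nd)^{-3}$, the following hold for all $s,t\in I$.*

1. $|y_s(V)-y_t(V)|^2\le C(|s-t|+\varepsilon)$ *and* $|J_s(V)|^2\le C/\delta$.
2. *The functions $\hat m-m$ and $\hat\zeta-\zeta$ are small, and* $|\hat\alpha^*-\alpha|+|\hat m^*-m|\le C(\delta+\sqrt\varepsilon)$.
3. $|\langle V,J_s(V)\rangle-\alpha'(s)|+|\langle y_s^*(V),J_s(V)\rangle-m'(s)/2|\le C\sqrt{\mathcal E}$.

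*Proof.* Write $V=Z/\tau$, with $Z$ standard Gaussian and $\tau=|Z|$. Let $P_n$ be the empirical law of the entries of $Z$. By Bernstein's inequality, with the stated probability, $\tau-1$, $(P_n-P)[v]$ and $(P_n-P)[|v|]$ are $O(\sqrt\varepsilon)$, and
$$|P_n(E)-P(E)|\le C\big(\sqrt{\varepsilon P(E)}+\varepsilon\big)\quad\text{for every interval }E.\tag{4}$$
For (4), take a union bound over the $O(n^2)$ intervals whose endpoints are $j/n$-quantiles of $P$. Then enclose $E$ between two of them.

Suppose a function $f$ vanishes outside an interval of length $\ell$. On that interval it is a difference of two nonnegative monotone functions bounded by its total variation $\operatorname{TV}(f)$. Applying (4) to their level sets gives
$$|(P_n-P)f|\le C\operatorname{TV}(f)\big(\sqrt{\varepsilon\ell}+\varepsilon\big).\tag{5}$$

We first prove the claims, except the one about $\hat\rho$, with $Z$ in place of $V$ and scales in $[s_-/2,2s_+]$.

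Outside a bounded interval, $q(v/s)=(Q-\frac12)\operatorname{sign}(v)-\frac12$. Hence $\hat\alpha-\alpha$ and $\hat m-m$ are $O(\sqrt\varepsilon)$. The differences $q(v/s)-q(v/t)$ and $q(v/s)^2-q(v/t)^2$ are bounded linear combinations of the indicators of the intervals between $bs$ and $bt$. These intervals have length $O(|s-t|)$. Thus (5) shows that $\hat\alpha-\alpha$ and $\hat m-m$ are small, and (4) gives the first bound in part 1.

The functions $(q_\delta-q)(v/s)$ and $k_s(v):=(v/s)g_\delta(v/s)$ are supported on $2Q-1$ intervals of length $O(\delta)$. These have $P_n$-mass $O(\delta)$, because $\delta\ge\varepsilon$. The first function is $O(1)$ and the second is $O(1/\delta)$. This gives the remaining bounds in parts 1 and 2.

On each of these intervals, $vk_s$ and $y_s^*k_s$ have total variation $O(1/\delta)$. By (5), their empirical means are within $C\sqrt{\varepsilon/\delta}$ of
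$$P[vk_s]=s^2\sum_b\int\psi_\delta(u-b)\,u^2\phi(su)\,du,\qquad P[y_s^*k_s]=s^2\sum_b\int\psi_\delta(u-b)\,q_*(u)\,u\phi(su)\,du .$$
The function $q_*(b+x)-b$ is odd for $0<|x|<\frac12$, so $\int\psi_\delta(u-b)q_*(u)\,du=b$. Both means therefore equal $s^2\sum_bb^2\phi(bs)+O(\delta)$. Since $J_s=y_s^*/s-k_s$, part 3 follows from (1).

To pass to $V$, use $y_s^*(V)=y^*_{s\tau}(Z)/\tau$ and $J_s(V)=J_{s\tau}(Z)$. The function $\tau^{-2}(\alpha,m)(\tau\,\cdot)-(\alpha,m)$ has $C^1$ norm $O(\sqrt\varepsilon)$, so every estimate is preserved. Finally, apply $(*)$ to a smooth compactly supported function that equals $\sqrt{m-\alpha^2}$ near the curve $(\alpha,m)(I)$. This shows that $\hat\rho-\rho$ is small. ∎

### A.2 Proof of Theorem 4.1

Condition on $V_1,\dots,V_d$, and assume that each satisfies the conclusions of Lemma A.1. This fails with probability at most $d(nd)^{-3}$.

Choose $O_i\in SO(n)$, depending only on $V_i$, with $O_iV_i=W_i$. Then $R_i^\top=U_iO_i$, where the $U_i$ are conditionally independent and Haar on the stabilizers of the $W_i$. Each stabilizer is a copy of $SO(n-1)$. Use the metric $\varrho(U,U')^2=d^{-1}\sum_i\|U_i-U_i'\|_{\mathrm{HS}}^2$. Concentration on products of orthogonal groups [16, Theorem 5.17] states that every $\ell$-Lipschitz function $Y$ satisfies
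$$\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp\Big(-\frac{(n-3)\,d\,t^2}{24\ell^2}\Big).$$
Consequently, for any family of at most $n^{Cd}$ functions, with probability at least $1-(nd)^{-2}$ each of them satisfies
$$|Y-\mathbb EY|\le C\operatorname{Lip}(Y)\sqrt\varepsilon.\tag{6}$$

**Discretization.** The code vector $q(V_i/s)$ changes at most $2^Nn$ times on $I$. There is thus a set of $O(n^5)$ scales, depending only on $V_i$, such that each $s\in I$ is within $n^{-4}$ of a member with the same codes. Moving to this member changes $y_s^*$ by $O(n^{-4}/\delta)$ and $J_s$ by $O(n^{-4}/\delta^2)$ in each entry. Also $J_s=O(1/\delta)$ and $\delta\ge1/n$. Hence $\mathcal L,\Gamma,F,\nabla F$ change by $O(n^{-2})$. It suffices to prove (2) and (3) on the product of these sets.

**Increments.** Put $\mathbf y_i=O_iy_{s_i}(V_i)$ and $\mathbf y_i'=O_iy_{t_i}(V_i)$. Then
$$Y(U):=\mathcal L(\mathbf s)-\mathcal L(\mathbf t)=\int_0^1\frac1d\sum_i\big\langle\nabla_iL\big(U(\mathbf y'+x(\mathbf y-\mathbf y'))\big),\,U_i(\mathbf y_i-\mathbf y_i')\big\rangle\,dx .$$
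Changing $U$ to $U'$ moves the argument of $\nabla L$ by at most $Qs_+\varrho(U,U')$. Assumption 3.1, Cauchy–Schwarz and part 1 of the lemma give
$$\operatorname{Lip}(Y)\le(\beta Qs_++G)\|\mathbf y-\mathbf y'\|\le C\sqrt{\|\mathbf s-\mathbf t\|+\varepsilon}.$$
Moreover, $\mathbb EY=H(\hat\zeta(\mathbf s))-H(\hat\zeta(\mathbf t))$, where $\hat\zeta$ is applied group by group. By $(*)$ and part 2, this is within $C(\sqrt{\varepsilon\|\mathbf s-\mathbf t\|}+\varepsilon)$ of $F(\mathbf s)-F(\mathbf t)$. Now (6) gives (3).

**The mean gradient.** If $\delta$ exceeds a fixed small constant, then $\Gamma$ and $\nabla F$ are bounded and (2) is immediate. Otherwise part 2 gives $\hat\zeta^*=\zeta+O(\delta+\sqrt\varepsilon)$ and $\hat\rho^*\ge c$. Write
$$\mathbf y_i^*=O_iy^*_{s_i}(V_i)=\hat\alpha_i^*W_i+\hat\rho_i^*\omega_i,\qquad\mathbf j_i=O_iJ_{s_i}(V_i),$$
where $\omega_i$ is a unit vector orthogonal to $W_i$. Since $\rho'=(m'/2-\alpha\alpha')/\rho$, part 3 implies
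$$\dot\zeta_i:=\big(\langle\mathbf j_i,W_i\rangle,\langle\mathbf j_i,\omega_i\rangle\big)=\zeta'(s_i)+O(\sqrt{\mathcal E}).$$

The vectors $\theta_i=U_i\omega_i$ are independent and uniform on the unit spheres of $W_i^\perp$, and they determine $U\mathbf y^*$. Given all of them, the component of $U_i\mathbf j_i$ orthogonal to $W_i$ and $\theta_i$ is uniform on a centered sphere, so it has mean zero. Therefore
$$\mathbb E\,\Gamma_i(\mathbf s)=\dot\zeta_i\cdot\nabla_iH(\hat\zeta^*(\mathbf s)),\qquad\text{whereas}\qquad\nabla_iF(\mathbf s)=\zeta'(s_i)\cdot\nabla_iH(\zeta(\mathbf s)).$$
The bounds on $H$ give $\|\mathbb E\Gamma(\mathbf s)-\nabla F(\mathbf s)\|\le C\sqrt{\mathcal E}$.

**Gradient fluctuations.** For $\mathbf e\in\mathbb R^d$ with $\|\mathbf e\|=1$, let
$$Y(U)=\frac1d\sum_ie_i\Gamma_i(\mathbf s)=\frac1d\sum_ie_i\langle\nabla_iL(U\mathbf y^*),U_i\mathbf j_i\rangle .$$
As above, $\operatorname{Lip}(Y)\le(\beta Qs_++G)\max_i|\mathbf j_i|\le C\delta^{-1/2}$. Apply (6) with $\mathbf e$ ranging over a $\frac12$-net of the unit sphere, which needs at most $5^d$ points. This gives $\|\Gamma(\mathbf s)-\mathbb E\Gamma(\mathbf s)\|\le C\sqrt{\varepsilon/\delta}$, and (2) follows. The total failure probability is at most $d(nd)^{-3}+(nd)^{-2}\le1/(nd)$. ∎

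## B Proofs of the Convergence Analysis

Let $f\in\{\mathcal L',F\}$, and subtract a constant so that $f^\star=0$. Since $\varepsilon\le\mathcal E^{3/2}$, we have $\sqrt{\varepsilon r}\le\sqrt{\mathcal E}\,r+\mathcal E$ for $r\ge0$. Applying (2) to the soft pass shows that $\mathcal L'-F$ is $C\sqrt{\mathcal E}$-Lipschitz. Thus (3) gives
$$\mathcal L(\mathbf s)-\mathcal L(\mathbf t)\le f(\mathbf s)-f(\mathbf t)+C\sqrt{\mathcal E}\,\|\mathbf s-\mathbf t\|+C\mathcal E .\tag{7}$$
By (2), the bias of $\hat{\mathbf g}_k$ relative to $\nabla f(\mathbf s_k)$ is at most $\bar B:=B+C\sqrt{\mathcal E}$.

### B.1 Proof of Theorem 5.1

Let $r(\mathbf s)$ be the distance to the minimizers of $f$. We first recall that the PL condition implies $f\ge\mu r^2/2$ (see [13] for the unconstrained case), using the standard variational argument.

Fix $0<a<\sqrt{\mu/2}$, and let $\mathbf t$ minimize $\sqrt f+a\|\cdot-\mathbf s\|$ over $\mathcal S$. If $f(\mathbf t)>0$, optimality gives $\operatorname{dist}(0,\nabla f(\mathbf t)+\mathcal N(\mathbf t))\le2a\sqrt{f(\mathbf t)}$, which contradicts the PL condition. So $f(\mathbf t)=0$ and $a\,r(\mathbf s)\le\sqrt{f(\mathbf s)}$. Let $a\uparrow\sqrt{\mu/2}$.

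For arbitrary $\mathbf s,\mathbf t$, insert $\|\mathbf s-\mathbf t\|\le r(\mathbf s)+r(\mathbf t)+D$ into (7). At both points use $C\sqrt{\mathcal E}\,r\le f+C^2\mathcal E/(2\mu)$. The terms $f(\mathbf t)$ cancel, and taking the supremum over $\mathbf t$ proves the theorem. ∎

### B.2 A One-Step Inequality

For $4M\le p\le1/\eta$, define
$$f_p(\mathbf s)=\min_{\mathbf t\in\mathcal S}\big[f(\mathbf t)+p\|\mathbf t-\mathbf s\|^2\big],\qquad\Lambda_p=\frac{f_p+2\eta pf}{1+2\eta p}.$$
Then $0\le f_p\le\Lambda_p\le f$. Consider one step from $\mathbf s$ to $\mathbf s^+$, conditionally on the past. Let $\mathbf t$ attain $f_p(\mathbf s)$, put $r=\|\mathbf s-\mathbf t\|$, and write $\hat{\mathbf g}=\nabla f(\mathbf s)+\boldsymbol\xi$. Smoothness and the projection inequality give
$$f(\mathbf s^+)-f(\mathbf t)\le\langle\hat{\mathbf g}-\boldsymbol\xi,\mathbf s^+-\mathbf t\rangle+\tfrac M2\big(\|\mathbf s^+-\mathbf s\|^2+r^2\big),$$
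$$2\eta\langle\hat{\mathbf g},\mathbf s^+-\mathbf t\rangle\le r^2-\|\mathbf s^+-\mathbf t\|^2-\|\mathbf s^+-\mathbf s\|^2 .$$
The error satisfies $\mathbb E\|\boldsymbol\xi\|^2\le\bar B^2+\sigma$, and
$$-\langle\boldsymbol\xi,\mathbf s^+-\mathbf s\rangle\le\eta\|\boldsymbol\xi\|^2+\frac{\|\mathbf s^+-\mathbf s\|^2}{4\eta},\qquad-\mathbb E\langle\boldsymbol\xi,\mathbf s-\mathbf t\rangle\le\frac{pr^2}8+\frac{2\bar B^2}p .$$
Combining these bounds with $M\le p/4$ and $\eta\le1/p$ yields
$$\mathbb E\Big[f(\mathbf s^+)+\frac{\|\mathbf s^+-\mathbf t\|^2}{2\eta}\Big]\le f(\mathbf t)+\Big(\frac1{2\eta}+\frac p4\Big)r^2+\frac{3\bar B^2}p+\eta\sigma .$$
For any $p'>0$ we have $f_{p'}(\mathbf s^+)\le f(\mathbf t)+p'\|\mathbf s^+-\mathbf t\|^2$. Hence
$$\mathbb E\Lambda_{p'}(\mathbf s^+)\le f(\mathbf t)+\frac{1+\eta p/2}{1/p'+2\eta}\,r^2+\frac{2\eta p'}{1+2\eta p'}\Big(\frac{3\bar B^2}p+\eta\sigma\Big).\tag{8}$$

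### B.3 Proof of Theorem 5.3

Put $p_k=\max\{4M,\,1/(\eta(K-k+1))\}$. Then $p_K=1/\eta$, $p_{k+1}\le2p_k$ and $1/p_{k+1}\ge1/p_k-\eta$. Apply (8) with $p=p_k$ and $p'=p_{k+1}$. The coefficient of $r^2$ is at most
$$p\,\frac{1+\eta p/2}{1+\eta p}\le p-\frac{\eta p^2}4 .$$
Optimality of $\mathbf t$ gives $2p(\mathbf s-\mathbf t)\in\nabla f(\mathbf t)+\mathcal N(\mathbf t)$. The PL condition then yields $f(\mathbf t)\le2p^2r^2/\mu$, so $f_p(\mathbf s)\le3p^2r^2/\mu$. Therefore
$$\mathbb E\Lambda_{p_{k+1}}(\mathbf s_{k+1})\le\Big(1-\frac{\eta\mu}{12}\Big)\mathbb E\Lambda_{p_k}(\mathbf s_k)+12\eta\bar B^2+2\eta^2p_{k+1}\sigma .$$

Unroll this recursion. The noise terms with $p_{k+1}=4M$ contribute at most $96M\eta\sigma/\mu$. The others contribute at most $2\eta\sigma\sum_{j\le1/(4M\eta)}1/j\le2\eta\sigma\log(1/(M\eta))$. Since $\Lambda_{p_K}\ge\frac23f$,
$$\frac23\,\mathbb Ef(\mathbf s_K)\le\Big(1-\frac{\eta\mu}{12}\Big)^Kf(\mathbf s_0)+\frac{144\bar B^2}\mu+\Big(\frac{96M}\mu+2\log\frac1{M\eta}\Big)\eta\sigma .$$
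Now use $\bar B^2\le2B^2+C\mathcal E$ and Theorem 5.1. ∎

### B.4 Proof of Theorem 5.5

Take $f=F$ and $p=p'=4M$. The coefficient of $r^2$ in (8) is at most $p$. With $a=2\eta p/(1+2\eta p)\ge M\eta$, we have $f_p=\Lambda_p-a(f-f_p)$. So (8) gives
$$\mathbb E\Lambda_p(\mathbf s^+)\le\Lambda_p(\mathbf s)-a(f-f_p)(\mathbf s)+a\big(3\bar B^2/p+\eta\sigma\big).$$
Summing over the steps,
$$\frac1K\sum_{k<K}\mathbb E(f-f_p)(\mathbf s_k)\le\frac{f(\mathbf s_0)}{M\eta K}+\frac{3\bar B^2}{4M}+\eta\sigma .$$
By (7) and $C\sqrt{\mathcal E}\,r\le Mr^2+C^2\mathcal E$, we have $\operatorname{Gap}\le f-f_p+C\mathcal E$. ∎

## C The PL Condition for Strongly Convex Losses

Let $N\ge3$, $s_a=\sqrt3/(Q-\frac12)<\frac12$ and $\chi=m-\alpha$. From (1),
$$\operatorname{mse}'=m'-2\alpha'=2\chi/s,\qquad(\chi/s^2)'=\alpha'/s^2.\tag{9}$$
As in [4], we compare the finite grid with the infinite one. Let $\mathcal T=(\mathbb Z+\frac12)\setminus\mathcal B_N$. The least absolute value in $\mathcal T$ is $Q-\frac12$.

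**Lemma C.1.** *On $[s_a,1]$ we have $0<\alpha<1$ and $\alpha''<0$. The function $\chi$ has exactly one zero $\bar s$ there. This zero is interior, and $\chi$ is negative before it and positive after it. Moreover, $\alpha'(\bar s)>0$ and $\sum_{b\in\mathcal T}\phi(b\bar s)\ge\bar s/13$.*

*Proof.* Poisson summation gives
$$\Theta(s):=s\sum_{b\in\mathbb Z+1/2}\phi(bs)=1+2\sum_{k\ge1}(-1)^ke^{-2\pi^2k^2/s^2}.$$
For $s\le1$, the series for $\Theta-1$, $\Theta'$ and $\Theta''$ alternate, with decreasing absolute terms and a negative first term. All three are therefore negative. Also $|\Theta'(s)|/s^2\le8\pi^2s^{-5}e^{-2\pi^2/s^2}<10^{-6}$.

We have $\alpha=\Theta-\sum_{\mathcal T}s\phi(bs)$. For $b\in\mathcal T$ and $s\ge s_a$, the second derivative $(s\phi(bs))''=b^2s(b^2s^2-3)\phi(bs)$ is nonnegative. This proves the claims on $\alpha$ and $\alpha''$.

Put $\kappa(x)=2x\bar\Phi(x)-\phi(x)$, so that $\chi(s)=s\sum_b\kappa(|b|s)$. Let $\chi_\infty$ be the same sum over all half-integers. Since $\int_0^\infty\kappa=0$ and $\kappa'(0)=1$, the midpoint Euler–Maclaurin formula gives $\chi_\infty(s)/s^2\to1/12$ as $s\to0$. Termwise differentiation gives $(\chi_\infty/s^2)'=\Theta'/s^2$. Hence
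$$\frac s{13}\le\frac{\chi(s)}s+\sum_{b\in\mathcal T}\kappa(|b|s)\le\frac s{12}\qquad(0<s\le1).\tag{10}$$

The bounds $x\phi(x)/(1+x^2)<\bar\Phi(x)<\phi(x)/x$ show that $0<\kappa<\phi$ on $[1,\infty)$. Direct evaluation gives $\kappa(\sqrt3)>0.05$, $\kappa(\frac12)>-0.05$ and $\kappa(\frac32)>0.07$. Thus (10) gives $\chi(s_a)/s_a\le\frac1{24}-\kappa(\sqrt3)<0$, while $\chi(1)\ge2\kappa(\frac12)+2\kappa(\frac32)>0$.

Since $\alpha'$ is strictly decreasing, (9) shows that $\chi/s^2$ first increases and then possibly decreases. It therefore has exactly one zero $\bar s$. If $\alpha'(\bar s)\le0$, it would decrease on $[\bar s,1]$, contradicting $\chi(1)>0$. The last claim follows from (10) and $\kappa<\phi$. ∎

**Proof of Proposition 5.4.** The statements about $\bar s$ and $s^\sharp$ follow from Lemma C.1 and (9). On $[s_a,s^\sharp)$ we have $\alpha'>0$, so $\rho$ is a function of $\alpha$. Put $t=s\alpha'$. By (1), $0<t<\alpha$. From (9) we get $\rho\rho_\alpha=1-\alpha+\chi/t$, and a second differentiation gives
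$$t^2\rho\rho_{\alpha\alpha}=t+\chi-\chi\,\frac{s\alpha''}{\alpha'}-t^2-\frac{(\chi+(1-\alpha)t)^2}{\chi+\alpha(1-\alpha)} .$$
On $[\bar s,s^\sharp)$ we have $\chi\ge0$. By Cauchy–Schwarz, the last fraction is at most $\chi+(1-\alpha)t^2/\alpha$. Since $\alpha''<0$,
$$t^2\rho\rho_{\alpha\alpha}\ge t(1-t/\alpha)>0 .$$
By continuity, $\rho$ is convex in $\alpha$ on $(s^\flat,s^\sharp)$ for some $s^\flat\in(s_a,\bar s)$.

The function $H(\mathbf a,\mathbf r)-\frac\nu2\|\mathbf a\|^2$ is convex. It is even in each $r_i$, hence non-decreasing in $r_i\ge0$. It follows that $F$ is $\nu$-strongly convex in the coordinates $a_i=\alpha(s_i)$, which range over a box. In those coordinates it has a unique minimizer and is $\nu$-PL. Returning to $\mathbf s$ multiplies the $i$th partial derivative by $\alpha'(s_i)>0$ and leaves the normal cones unchanged. This gives the stated $\mu$. ∎

## D Proof of Theorem 6.1

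Write $V=Z/\tau$ as in Lemma A.1. Put $X_s=(y_s^*-v)J_s$ and $\bar\Gamma(s)=PX_s$. For this loss, $\Gamma(s)=\tau^{-1}P_nX_{s\tau}$. We have
$$\bar\Gamma(s)=s^2\int(q_*(u)-u)\,(q_*(u)-ug_\delta(u))\,\phi(su)\,du .$$
Since $g_\delta$ has bounded support and integral $2Q-1$, the function $\bar\Gamma$ is bounded and Lipschitz on $I$, uniformly in $\delta$.

**Step 1: $\bar\Gamma(\bar s)\le-c\delta$.** Let $h(t)=t\phi(t)$, and for $0\le x\le\frac12$ put
$$\Upsilon(x)=\sum_b\big[h'(\bar s(b+x))+h'(\bar s(b-x))\big].$$
The Fourier transform of $h'=-\phi''$ is $\omega^2e^{-\omega^2/2}$. By Poisson summation, the same sum over all half-integers has absolute value at most
$$16\pi^2\bar s^{-3}\sum_{k\ge1}k^2e^{-2\pi^2k^2/\bar s^2}<10^{-6}\,\bar s .$$
For $b\in\mathcal T$, both arguments have absolute value at least $\bar s(Q-1)\ge6\sqrt3/7>\sqrt2$. In that range $-h'(t)=(t^2-1)\phi(t)\ge\phi(t)$. One of the two arguments has absolute value at most $|b|\bar s$. Lemma C.1 therefore gives $\Upsilon\ge\bar s/14$.

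For the hard pass, $P[(y_s-v)q(v/s)]=\chi(s)/s$ vanishes at $\bar s$. Pairing the points $b\pm x$ in the remaining term gives
$$\bar\Gamma(\bar s)=-\bar s^2\int_0^{1/2}\psi_\delta(x)\,(\tfrac12-x)\int_0^x\Upsilon(x')\,dx'\,dx\le-c\delta .$$
For the inequality, restrict the outer integral to $x\le\delta C_\lambda/2\le\frac14$.

For the soft pass, put $\Xi(x)=\int_0^x\psi_\delta$. Concavity gives $x\le\Xi(x)\le\frac12$ on $[0,\frac12]$. Hence
$$w(x):=(\tfrac12-x)^2-(\Xi(x)-x)^2\ge(\tfrac12-\Xi(x))^2 .$$
So $w\ge0$, and $w\ge\frac1{16}$ for $x\le\delta/(4\psi(0))$. Now $2\bar\Gamma$ is the derivative of
$$P[(y_s^*-v)^2]=\operatorname{mse}(s)-\int_0^{1/2}w(x)\sum_{b,\pm}s^3\phi(s(b\pm x))\,dx,$$
and $\partial_s[s^3\phi(su)]=s^2(2\phi+h')(su)$. Thus $\bar\Gamma(\bar s)\le-\frac12\bar s^2\int_0^{1/2}w\Upsilon\le-c\delta$.

**Step 2: fluctuations.** Uniformly on $I$, we claim
$$P|X_s|^3\le C/\delta^2,\qquad\operatorname{Var}X_s\ge c/\delta .$$
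The first bound holds because $g_\delta=O(1/\delta)$ is supported on a set of measure $O(\delta)$.

For the second, fix $x_0>0$ with $\psi(2x_0)>0$. When $\delta$ is below a small constant and $v/s-\frac12\in[x_0\delta,2x_0\delta]$, we have $y_s^*-v\ge c$ and $|J_s|\ge c/\delta$. Hence $PX_s^2\ge c/\delta$, while $PX_s=O(1)$. For larger $\delta$, use the region $v>Qs$. There $X_s=(Q-1)(s(Q-1)-v)$, which bounds the variance below by a constant.

Put $r=\delta+(n\delta)^{-1/2}$, so that $n^{-1/3}\le r\le C$. Let $s'=\bar s+\vartheta r$, where the constant $\vartheta>0$ is small enough that $s'\le(\bar s+s_+)/2$ and, by Step 1,
$$\bar\Gamma(s')\le-c\delta+C\vartheta r\le C\vartheta(n\delta)^{-1/2}.$$
The Berry–Esseen theorem gives
$$\mathbb P(P_nX_{s'}<0)\ge\bar\Phi(C\vartheta)-C(n\delta)^{-1/2}.$$
Since $n\delta\ge\log n$, this is at least $\frac13$ for small $\vartheta$ and large $n$. With probability at least $\frac14$ we also have $\tau=1+O(\sqrt\varepsilon)$ and $\hat m-\hat\alpha=\chi+O(\sqrt\varepsilon)$ on $I$. These two estimates come from Lemma A.1 and its proof, and they do not involve the kernel.

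**Step 3: a barrier.** Let $s''=s'/\tau$. Since $\sqrt\varepsilon=o(r)$, we have $\bar s+\vartheta r/2\le s''<s_+$ for large $n$. Also $\Gamma(s'')<0$. Almost surely, $s\mapsto P_nX_s$ is continuous at the deterministic point $s'$. Hence $\Gamma<0$ on $[s'',s''+a]$ for some $a>0$. If $\eta\sup_I|\Gamma|\le a$, the iterates started at $s_+$ never fall below $s''$.

Finally, $\mathcal L(s)$ is the minimum of $\frac12|s\mathbf q-V|^2$ over the finitely many code vectors $\mathbf q$. It is therefore Lipschitz on $I$, with derivative $(\hat m-\hat\alpha)/s$ almost everywhere. By (9) and $\min_I\alpha'>0$, we have $\chi(s)\ge c(s-\bar s)$ on $[\bar s,s_+]$. For every $s\in[s'',s_+]$ and large $n$, it follows that
$$\mathcal L(s)-\mathcal L^\star\ge\mathcal L(s)-\mathcal L(\bar s)\ge c(s-\bar s)^2-C\sqrt\varepsilon\,(s-\bar s)\ge c'r^2 .\qquad∎$$

## E Limitations

The analysis uses an independent Haar rotation for each group. It does not cover shared or Hadamard rotations, which are cheaper in practice. Optimality is relative to the box $\mathcal S$, and the constants depend on the bit-width. Sharpness is proved for $D=0$ and for each fixed kernel; we do not claim that the term $D\sqrt{\mathcal E}$ is optimal. The rule $\delta\asymp n^{-1/3}$ is asymptotic, and we have not tested it experimentally at practical group sizes.
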